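# Exact Error Limits in Late Fusion Multi-view Clustering Using Posterior Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Late fusion multi-view clustering compresses each view into a base partition and combines only the compressed outputs. Existing theory bounds the generalization error of particular fusion objectives. It leaves open how much accuracy the compression costs and whether richer summaries would help. We answer both questions for $n$ samples with Gaussian block kernels, allowing any fixed numbers of clusters and views and a different cluster geometry in each view. Under a generic uniqueness condition, we determine the exact asymptotic accuracy of the best late fusion scheme when the views may send arbitrary summaries of $o(n^2)$ bits. Multiplying soft partitions attains it. When the views have no computationally hard phase, we also determine the exact optimum after any fixed number of rounds of interaction, and attain it by polynomial-time kernel filtering. For two balanced clusters both results hold at all signal strengths. Late fusion is then strictly worse than kernel fusion whenever the latter beats chance.

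## 1 Introduction

Many data sets describe the same objects through several views, and multi-view clustering seeks one partition that uses all of them. Kernel fusion methods pool the $n\times n$ kernel matrices of the views (Liu 2022). Late fusion methods first reduce each kernel to a base partition or a thin embedding, and then form a consensus (Wang et al. 2019; Liu et al. 2021).

Late fusion is attractive because its second stage handles only $O(n)$ numbers. However, base partitions are noisy and omit correlations between samples. Much recent work therefore enriches the summaries or refines the consensus. For example, Du et al. (2024) filter the base partitions with sparse neighborhood graphs.

This raises three questions. What is the best accuracy that any late fusion method can reach? What should each view send? How much is gained if the views may respond to each other?

We answer them in the Gaussian block kernel model. Summaries may be arbitrary and computation is unlimited. The only restriction is that the total number of bits is $o(n^2)$, a vanishing fraction of the size of a kernel. This covers hard partitions, sparse graphs, and finite-precision embeddings with $o(n)$ columns. Our contributions are as follows.

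- **The exact limit of late fusion (Theorem 1).** The optimal accuracy is the Bayes accuracy of an explicit finite-dimensional Gaussian classification problem. Soft partitions of $O(n\log n)$ bits attain it, so no subquadratic description of higher-order correlations improves on them.
- **The exact value of interaction (Theorem 2).** In the absence of hard phases, a recursion gives the optimal accuracy after $R$ rounds. Filtering the current soft partitions with each view's own kernel attains it.
- **An explicit price for late fusion (Corollary 1).** For two balanced clusters the formulas need no assumptions. For instance, with four views of unit strength, kernel fusion exceeds 95% accuracy while every late fusion method stays at 50%.

The main tool is Lemma 3. It uses a large ensemble of posterior samples to show that a precise amount of a kernel's information cannot be put into any subquadratic summary.

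## 2 Related Work

Two lines of work are closest to ours.

### 2.1 Error Bounds for Late Fusion

Liu et al. (2021) and Du et al. (2024) compare the population and empirical losses of a fusion objective. The latter express their bound through the principal eigenvalue proportions of the kernels. For $k$-means itself, the minimax excess risk is determined in *Optimal Rates for Learning k-Means* (2027). These results take the representation as given, so they do not measure what was lost in forming it.

Cohen-Addad et al. (2024) analyze late fusion for sparse multi-view block models. Their lower bound concerns black-box use of estimates with a prescribed correlation. It does not optimize over what the views send.

### 2.2 Exact Limits and Restricted Algorithms

When all data are pooled, exact limits are known for one view (Deshpande, Abbe, and Montanari 2017; Lelarge and Miolane 2019) and for several views (Barbier and Reeves 2020; Reeves 2020). Yang, Sen, and Lu (2026) give sharp spectral thresholds.

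Exact errors are also known within the class of first-order methods (Celentano, Montanari, and Wu 2020; Montanari and Wu 2022). Lower bounds on the order of the number of rounds are known for matrix-vector queries (Simchowitz, El Alaoui, and Recht 2018) and linear measurements (Kacham and Woodruff 2023). To our knowledge, no exact error was known for arbitrary summaries.

We borrow several techniques:

- pinning (Montanari 2008);
- the interpolation bound of Krzakala, Xu, and Zdeborová (2016), and the cavity method;
- Gaussian conditioning with orthogonalized iterates (Bolthausen 2014; Montanari and Wu 2022);
- the use of many nearly orthogonal samples, which Subag (2018) introduced for spin glass free energies.

## 3 Notations and Preliminaries

The labels $y_1,\dots,y_n$ are i.i.d. from a distribution $\pi$ with full support on $[k]$. View $p\in[m]$ represents cluster $a$ by a vector $u_p(a)\in\mathbb R^k$. Let $U_p\in\mathbb R^{n\times k}$ have rows $u_p(y_i)$, and let $\Sigma_p=\mathbb E\,u_p(y_1)u_p(y_1)^\top$. View $p$ observes

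$$K_p=\theta_p+W_p,\qquad \theta_p=U_pU_p^\top/\sqrt n. \tag{1}$$

The $W_p$ are independent symmetric matrices with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Views may be complementary, since $u_p$ need not separate all clusters.

The parameters $k,m,\pi,u_p$ are fixed and known, and $n\to\infty$. Constants $C$ depend only on these parameters. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For symmetric matrices, put $\langle A,B\rangle=\frac12\operatorname{tr}AB$ and $|A|^2=\langle A,A\rangle$. In this inner product $W_p$ is a standard Gaussian vector. We use the standard bound $\mathbb E\|K_p\|_{\rm op}^2\le Cn$. Entropy and mutual information are denoted by $H$ and $I$.

The accuracy of a clustering $\hat y$ is
$$\mathrm{ACC}=\max_\sigma\frac1n\sum_i\mathbf 1\{\sigma(\hat y_i)=y_i\},$$
where $\sigma$ ranges over the permutations of $[k]$.

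**Definition 1.** In an *$R$-round scheme with $b$ bits*, each view broadcasts one string of predetermined length per round. The string is computed from that view's kernel and the broadcasts of earlier rounds. The total length is $b$, and $\hat y$ is computed from the broadcasts. *Late fusion* is the case $R=1$.

Schemes may be randomized. When proving upper bounds on expected accuracy, we fix their randomness. We also allow some *labelled samples*, whose labels are known to all parties. Their index set is independent of the data and has a permutation-invariant law. They break the symmetry between cluster names, and our upper bounds hold a fortiori without them.

**Remark 1.** Model (1) describes linear kernels of high-dimensional Gaussian mixtures. Let $X=(nd)^{-1/4}UA^\top+N\in\mathbb R^{n\times d}$, where $A$ and $N$ have standard Gaussian entries. Given $y$, the columns of $X$ are i.i.d. $N(0,I+\theta/\sqrt d)$, so $XX^\top$ is sufficient.

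For $d/n^3\to\infty$, a centered and scaled white Wishart matrix is within $o(1)$ of $W$ in total variation (Bubeck et al. 2016). Conjugating $W$ by $(I+\theta/\sqrt d)^{1/2}$ changes its law by relative entropy $O(n^2/d)$. Hence $(XX^\top-dI)/\sqrt d$ is within $o(1)$ of (1) in total variation.

## 4 Product Rule for Late Fusion

All limits will be expressed through a model with one sample.

**Definition 2.** Let $\mathbf Q=(Q_1,\dots,Q_m)$ be positive semidefinite $k\times k$ matrices, called *strengths*, and let $\varepsilon\in[0,1)$. In the *one-sample model*, $Y\sim\pi$ and one observes
$$Z_p=Q_p^{1/2}u_p(Y)+g_p,\qquad p\in[m],$$
with independent $g_p\sim N(0,I_k)$. One also observes $s$, which independently equals $Y$ with probability $\varepsilon$ and is blank otherwise. Define
$$\alpha(\mathbf Q)=\mathbb E\max_a\mathbb P(Y=a\mid s,Z),\qquad \iota(\mathbf Q)=I(Y;s,Z).$$
Given the strengths $\mathbf Q_{-p}$ of the other views, the *potential* of view $p$ is
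$$F_p(Q;\mathbf Q_{-p})=\tfrac14\|\Sigma_p-Q\|^2+\iota(Q,\mathbf Q_{-p}),\qquad Q\succeq0. \tag{2}$$

In this section and in Theorem 1 we take $\varepsilon=0$.

**Assumption 1.** Each $F_p(\cdot\,;0)$ has a unique minimizer $Q_p^*$.

**Remark 2.** This holds for Lebesgue-almost every positive definite Gram matrix $B$ of the vectors $u_p(a)$. Take $u_p(a)=B^{1/2}e_a$, and substitute $X=B^{1/2}QB^{1/2}$ and $A=B^{-1}$. Up to a term independent of $X$, the potential is $\frac14\operatorname{tr}(AXAX)+f(X)$, with $f$ independent of $A$. Its minimum is locally Lipschitz in $A$, and hence differentiable almost everywhere. At such a point the gradient equals $\frac12XAX$ for every minimizer $X$, and this determines $X\succeq0$.

For an integer $L$, a *pinning set* is $S=\{i_1,\dots,i_j\}$. Here $j$ is uniform on $\{0,\dots,L-1\}$, and the indices are i.i.d. uniform on $[n]$ and independent of the data.

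The *product rule* uses a pinning set with $L=\lceil\sqrt n\rceil$ as its labelled samples. View $p$ computes the soft partition $\nu_{p,i}(a)=\mathbb P(y_i=a\mid K_p,y_S)$ and sends the rounded distributions $\hat\nu_{p,i}(a)\propto\lceil n\nu_{p,i}(a)\rceil$. Sample $i$ then receives label $a$ with probability proportional to
$$\Big(\pi(a)^{1-m}\prod_{p=1}^m\hat\nu_{p,i}(a)\Big)^{\beta_n}, \tag{3}$$
where $\beta_n\to\infty$ sufficiently slowly. This is the classical rule of Kittler et al. (1998), smoothed at ties. We will show that no other summary and fusion rule do better.

## 5 Error Analysis of Late Fusion

We drop the index $p$ when only one view is involved. Expectations average over the labelled and pinning index sets, and information quantities are conditional on these sets.

**Lemma 1.** Let $\tilde{\mathbb P}$ be a law under which the pairs $(y_i,\xi_i)$ are i.i.d. and $\hat y$ is independent of $y$ given $\xi$. Let $\alpha$ be the Bayes accuracy of predicting $y_1$ from $\xi_1$. For every law $\mathbb P$,
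$$\mathbb E_{\mathbb P}\,\mathrm{ACC}\le\alpha+\sqrt{\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log k!}{2n}}.$$

*Proof.* Condition on $(\xi,\hat y)$ and sum over permutations. For $\beta>0$ this gives
$$\tilde{\mathbb E}\,e^{\beta n\mathrm{ACC}}\le k!\,(1+(e^\beta-1)\alpha)^n\le k!\,e^{n(\beta\alpha+\beta^2/8)}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})+\log\tilde{\mathbb E}e^f$ and optimize over $\beta$. ∎

**Lemma 2 (pinning).** Let $S$ be a pinning set independent of $(y,\mathcal O,X)$. Put $G=(\mathcal O,y_S)$, $M=\mathbb E[U\mid G]$ and $V=U-M$. Then
$$\mathbb E\big\|\mathbb E[VV^\top\mid G]\big\|^2\le Cn^2/L,\qquad \mathbb E\|M^\top V\|^2\le Cn^2/\sqrt L, \tag{4}$$
$$\mathbb E\big\|\mathbb E[U\mid G,X]-M\big\|^2\le Cn\,I(y;X\mid\mathcal O)/L. \tag{5}$$

*Proof.* The chain rule along $i_1,\dots,i_L$ gives
$$\frac1n\sum_iI(y_i;X\mid G)\le \frac{I(y;X\mid\mathcal O)}L.$$
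Pinsker's inequality yields (5). Taking $X=y_{i'}$, summing over $i'$ and using Pinsker's inequality again yields the first bound in (4). The second follows from $\mathbb E\|M^\top V\|^2=\mathbb E\operatorname{tr}(MM^\top\mathbb E[VV^\top\mid G])$ and $\|MM^\top\|\le Cn$. ∎

The next lemma bounds from below the information that stays in a kernel after a summary $T$ is revealed.

**Lemma 3 (ensemble bound).** Let $\mathcal O$ be an observation and $P$ an $\mathcal O$-measurable orthogonal projection of $\mathbb R^n$. Let $\tilde K=P(\theta+W)P$, with $W$ independent of $(y,\mathcal O)$. For any discrete variable $T$, put
$$G=(\mathcal O,\tilde K,T),\qquad V=U-\mathbb E[U\mid G],\qquad \Xi=PVV^\top P/\sqrt n.$$
Suppose that $L\to\infty$, that $H(T)=o(nL)$, and that the first bound in (4) holds. Then
$$I(y;\tilde K\mid\mathcal O,T)\ge\mathbb E\langle\tilde K,\Xi\rangle-\tfrac12\mathbb E|\Xi|^2-o(n).$$

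*Proof.* Draw an ensemble $\mathbf y=(y^1,\dots,y^r)$ independently from the posterior given $G$. Entropy is subadditive given $(\mathcal O,T)$ and additive given $G$. Hence
$$r\,I(y;\tilde K\mid\mathcal O,T)\ge I(\mathbf y;\tilde K\mid\mathcal O,T)\ge I(\mathbf y;\tilde K\mid\mathcal O)-H(T). \tag{6}$$
The summary is thus charged once for the whole ensemble.

Let $\mathcal N$ be the law of $PWP$ given $P$. Then
$$I(\mathbf y;\tilde K\mid\mathcal O)=\mathbb E\,\mathrm{KL}(\mathbb P_{\tilde K\mid\mathbf y,\mathcal O}\|\mathcal N)-\mathbb E\,\mathrm{KL}(\mathbb P_{\tilde K\mid\mathcal O}\|\mathcal N).$$
By convexity, the last term is at most $\frac12\mathbb E|\theta|^2\le Cn$. By Donsker–Varadhan, the first is at least $\mathbb E[\langle\tilde K,\Theta\rangle-\frac12|\Theta|^2]$ for any symmetric matrix $\Theta$ determined by $(\mathbf y,\mathcal O)$.

Let $V^a$ and $\Xi^a$ correspond to $y^a$, and let $\bar V$ be the average of the $V^a$. Choose
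$$\Theta=\frac1{\sqrt n}\sum_{a=1}^rP(V^a-\bar V)(V^a-\bar V)^\top P.$$
The posterior mean cancels in $V^a-\bar V$, so this choice is allowed. Put $\Gamma=\mathbb E[\Xi\mid G]$. Then $\mathbb E[\Theta\mid G]=(r-1)\Gamma$. Since $0\preceq\Theta\preceq\sum_a\Xi^a$,
$$\mathbb E|\Theta|^2\le r\,\mathbb E|\Xi|^2+r^2\,\mathbb E|\Gamma|^2\le r\,\mathbb E|\Xi|^2+Cr^2n/L.$$
Also, $\mathbb E\langle\tilde K,\Xi\rangle\le\mathbb E[\|\tilde K\|_{\rm op}\operatorname{tr}\Xi]\le Cn$. Dividing (6) by $r$ proves the claim with error
$$C\Big(\frac{H(T)+n}{r}+\frac{rn}{L}\Big).$$
This is $o(n)$ for $r=\lceil\sqrt{(H(T)+n)L/n}\,\rceil$. ∎

### 5.1 Information Bounds with One View

For later use we allow side information $w$, where the pairs $(y_i,w_i)$ are i.i.d. and independent of $W$. Write
$$\iota(Q)=I(y_1;w_1,Q^{1/2}u(y_1)+g),\qquad F(Q)=\tfrac14\|\Sigma-Q\|^2+\iota(Q).$$
Let $\sqrt n\le L=o(n)$, and let $\bar S$ be the union of a pinning set and $o(n)$ labelled samples. Put
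$$G=(K,w,y_{\bar S}),\quad M=\mathbb E[U\mid G],\quad \hat Q=M^\top M/n,\quad \nu_i=\mathbb P(y_i=\cdot\mid G).$$

**Lemma 4.** Suppose that $F$ has a unique minimizer $Q^*$.

(a) $\hat Q\to Q^*$ in probability.

(b) If $N$ is independent of $y$ given $G$ and $H(N)=o(nL)$, then
$$I(y;w,y_{\bar S},N)\le n\,\iota(Q^*)+o(n).$$

(c) There are independent standard Gaussian vectors $g_1,g_2$, computed from $(y,w,\bar S,W)$ and independent of $(y,w,\bar S)$, with the following property. For $i=1,2$, the difference between $\nu_i$ and the one-sample posterior given $(w_i,Q^{*1/2}u(y_i)+g_i)$ tends to zero in probability.

(d) If $I(y;X\mid K,w)=o(n)$, then
$$\mathbb E\|U-\mathbb E[U\mid K,w,X]\|^2\ge n\operatorname{tr}(\Sigma-Q^*)-o(n).$$

Parts (a), (c) and (d) are forms of the known single-view theory (Lelarge and Miolane 2019), and they follow here from the same argument as the new part (b). The whole kernel carries about $nF(Q^*)$ nats. Part (b) says that the quadratic term of $F$ cannot be transmitted.

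*Proof.* **Step 1: the total information.** Fix $Q$. For $t\in[0,1]$, observe $w$, the matrix $\sqrt t\,\theta+W$, and $\sqrt{1-t}\,UQ^{1/2}$ in standard Gaussian noise. Let $U'$ be a posterior sample and put $\Omega=U^\top U'/n$.

The derivative of mutual information in a Gaussian signal-to-noise ratio is half the minimum mean squared error (Guo, Shamai, and Verdú 2005). The derivative in $t$ is therefore
$$\frac n4\big(\|\Sigma\|^2-\mathbb E\|\Omega\|^2\big)-\frac n2\,\mathbb E\operatorname{tr}Q(\Sigma-\Omega)+O(1)
=\frac n4\big(\|\Sigma-Q\|^2-\mathbb E\|\Omega-Q\|^2\big)+O(1).$$
Integrate with $Q=Q^*$ and add the $o(n)$ revealed labels. This gives
$$I(y;G)\le nF(Q^*)+o(n). \tag{7}$$

**Step 2: the information that stays in the kernel.** Let $N$ be as in (b). Apply Lemma 3 with $P=I$, $\mathcal O=w$ and $T=(y_{\bar S},N)$. Since $N$ does not change the posterior, Lemma 2 applies.

Both $\theta$ and $\Gamma=\mathbb E[\Xi\mid G]$ are positive semidefinite. Gaussian integration by parts therefore gives
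$$\mathbb E\langle K,\Xi\rangle=\mathbb E\langle K,\Gamma\rangle\ge\mathbb E\langle W,\Gamma\rangle=\mathbb E\operatorname{div}_K\Gamma.$$
The derivative of $\Gamma$ in direction $A$ is the posterior covariance of $\Xi$ and $\langle A,\theta\rangle$. Moreover,
$$\theta-\mathbb E[\theta\mid G]=\Xi-\Gamma+(VM^\top+MV^\top)/\sqrt n.$$
Consequently, by (4),
$$\mathbb E\operatorname{div}_K\Gamma=\mathbb E|\Xi|^2-\mathbb E|\Gamma|^2+\frac1n\mathbb E\operatorname{tr}(V^\top VM^\top V)=\mathbb E|\Xi|^2+o(n).$$
By (4) again, the bounded matrix $V^\top V/n-(\Sigma-\hat Q)$ tends to zero in probability. Thus $\mathbb E|\Xi|^2=\frac n2\mathbb E\|\Sigma-\hat Q\|^2+o(n)$. Lemma 3 and (7) now yield
$$\begin{aligned}I(y;w,y_{\bar S},N)&=I(y;G)-I(y;K\mid w,y_{\bar S},N)\\&\le nF(Q^*)-\tfrac n4\,\mathbb E\|\Sigma-\hat Q\|^2+o(n).\end{aligned} \tag{8}$$

**Step 3: the marginals.** With probability tending to one, $1,2\notin\bar S$. We work on this event. Let $G_\circ$ be $G$ with the first two rows and columns of $K$ deleted. Let $U_\circ$ consist of rows $3,\dots,n$ of $U$, and put
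$$M_\circ=\mathbb E[U_\circ\mid G_\circ],\qquad V_\circ=U_\circ-M_\circ,\qquad Q_\circ=M_\circ^\top M_\circ/n.$$
The deleted entries have total squared signal $O(1)$, so they carry $O(1)$ nats. By (5), $Q_\circ-\hat Q\to0$ in probability.

Given $G_\circ$, the variables $y_1,y_2,U_\circ$ are independent. Below the top $2\times2$ block, the deleted columns are $\kappa_i=U_\circ u(y_i)/\sqrt n+\text{noise}$, for $i=1,2$. Compare them with surrogate columns in which $M_\circ$ replaces $U_\circ$. Given $(G_\circ,y_1,y_2)$, the $\chi^2$-divergence is
$$\mathbb E\exp\Big(\frac1n\sum_{i=1}^2u(y_i)^\top V_\circ^\top V_\circ'\,u(y_i)\Big)-1,$$
where $V_\circ,V'_\circ$ are independent posterior samples. The exponent is bounded and has mean zero. The divergence is therefore at most $C\|\mathbb E[V_\circ V_\circ^\top\mid G_\circ]\|^2/n^2$, whose mean is $O(1/L)$.

The top block is within $o(1)$ of pure noise in total variation. Hence the true and surrogate joint laws of $(y_1,y_2,G)$ are within $o(1)$ in total variation, and their posteriors differ by $o(1)$ in mean. The surrogate posterior of $y_i$ is proportional to
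$$\mathbb P(y_i=a\mid w_i)\exp\big(u(a)^\top h_i-\tfrac12u(a)^\top Q_\circ u(a)\big),\qquad h_i=M_\circ^\top\kappa_i/\sqrt n.$$
Write $M_\circ=\sqrt n\,OQ_\circ^{1/2}$, where $O$ has orthonormal columns. Let $g_i$ be $O^\top$ times the noise in $\kappa_i$. Then $g_1,g_2$ are independent standard Gaussians, independent of $(y,G_\circ)$. Under the true law, (4) gives
$$h_i=Q_\circ u(y_i)+Q_\circ^{1/2}g_i+o_{\mathbb P}(1). \tag{9}$$
Since $(y_1,w_1,g_1)$ is independent of $Q_\circ$, we obtain $I(y_1;G)=\mathbb E\,\iota(\hat Q)+o(1)$.

**Step 4: conclusion.** Take $N=(\hat\nu_i)_{i\le n}$, rounded as in Section 4. Then $H(N)=O(n\log n)$ and $\mathrm{KL}(\nu_i\|\hat\nu_i)\le k/n$. Independence of the labels and exchangeability give
$$I(y;N)\ge\sum_iI(y_i;N)\ge\sum_iI(y_i;G)-k=n\,\mathbb E\,\iota(\hat Q)-o(n).$$
Comparing with (8) gives $\mathbb EF(\hat Q)\le F(Q^*)+o(1)$. Since $F$ is continuous and $\hat Q$ is bounded, (a) follows. Then (8) gives (b), and (9) gives (c).

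For (d), take no labelled samples and choose $L=o(n)$ with $I(y;X\mid K,w)=o(L)$. By (5), adding $X$ to $G$ reduces the mean squared error by $o(n)$. The error given $G$ is $n\,\mathbb E\operatorname{tr}(\Sigma-\hat Q)$, and removing $y_{\bar S}$ cannot reduce it. ∎

### 5.2 Exact Accuracy with Multiple Views

**Theorem 1.** Under Assumption 1, every late fusion scheme with $o(n^2)$ bits and $o(n)$ labelled samples satisfies
$$\limsup_{n\to\infty}\mathbb E\,\mathrm{ACC}\le\alpha(Q_1^*,\dots,Q_m^*).$$
The product rule attains this value with $O(n\log n)$ bits and at most $\sqrt n$ labelled samples.

*Proof.* **Upper bound.** Let $N_p$ be the message of view $p$. Choose $\sqrt n\le L=o(n)$ with $b=o(nL)$, and use the same set $\bar S$ for all views. We apply Lemma 4 without side information, and write $\iota_p$ for the value $\iota(Q_p^*)$ of view $p$.

Fix $\eta>0$. Draw symbols $\xi_{p,i}\sim c_p(\cdot\mid\nu_{p,i})$ independently, where $c_p$ is a continuous, strictly positive Markov kernel from the simplex to a finite alphabet. Let $\mu_p$ be the law of $(Y,\xi_p)$ obtained by applying $c_p$ to the one-sample posterior given $Z_p$ at strength $Q_p^*$. We choose $c_p$ so that
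$$I_{\mu_p}(Y;\xi_p)\ge\iota_p-\eta.$$
A fine partition of unity mixed with a little uniform noise achieves this, because entropy is uniformly continuous on the simplex.

By Lemma 4(c), any two of the pairs $(y_i,\xi_{p,i})$ converge in law to $\mu_p^{\otimes2}$. Their empirical distribution therefore converges to $\mu_p$ in probability. By exchangeability, the sequence is uniform among those with the same empirical distribution. Its entropy is thus at least $nH(\mu_p)-o(n)$. Conditioning on the index sets costs only $o(n)$, since they have size $o(n)$. It follows that
$$\mathrm{KL}(\mathbb P_{y,\xi_p}\|\mu_p^{\otimes n})=o(n). \tag{10}$$

Put $T_p=(y_{\bar S},N_p)$. Lemma 4(b), applied to $N=(N_p,\xi_p)$, gives
$$I(y;T_p\mid\xi_p)\le n\iota_p-\sum_iI(y_i;\xi_{p,i})+o(n)\le\eta n+o(n). \tag{11}$$

Define a reference law $\tilde{\mathbb P}$ as follows. Draw $y$, then draw all $\xi_{p,i}$ independently from $\mu_p(\cdot\mid y_i)$. Finally, draw each $T_p$ from its true conditional law given $\xi_p$.

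Under both laws, the views are independent given $y$ and the index sets. So $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})$ is the sum over $p$ of the left sides of (10) and (11). Under $\tilde{\mathbb P}$ the symbols are randomized functions of the $Z_p$, so their Bayes accuracy is at most $\alpha(\mathbf Q^*)$. Lemma 1 gives
$$\limsup_n\mathbb E\,\mathrm{ACC}\le\alpha(\mathbf Q^*)+\sqrt{m\eta/2}.$$
Now let $\eta\to0$.

**Attainment.** The Gaussian vectors of Lemma 4(c) are independent across views. Hence $(y_1,\hat\nu_{1,1},\dots,\hat\nu_{m,1})$ converges in law to $Y$ and its $m$ single-view posteriors. By Bayes' formula, the product in (3) is then proportional to the posterior given all $Z_p$. For a fixed exponent $\beta$ the rule is continuous on the interior of the simplex. Letting $n\to\infty$ and then $\beta\to\infty$ gives accuracy $\alpha(\mathbf Q^*)$. ∎

**Remark 3.** A graph with a bounded number of neighbors per sample takes $O(n\log n)$ bits. Theorem 1 therefore covers filtering of any order by such graphs, including the method of Du et al. (2024). To pass the limit, a dense kernel must be applied to information from another view.

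## 6 Kernel Filter Enhanced Late Fusion

We now allow $R$ rounds. Each sample is labelled independently with probability $\varepsilon\ge0$, and $s=(s_i)$ records these labels. In the one-sample model, put
$$\Psi_p(\mathbf Q)=\mathbb E\,\hat u_p\hat u_p^\top,\qquad \hat u_p=\mathbb E[u_p(Y)\mid s,Z].$$
This map is continuous. It is also monotone in the semidefinite order, since a weaker Gaussian channel can be generated from a stronger one. Starting from $\mathbf Q^0=0$, define
$$Q_p^{t+1}=\text{the limit of the iteration }Q\mapsto\Psi_p(Q,\mathbf Q^t_{-p})\text{ started at }0. \tag{12}$$
The limit exists by monotonicity, and $\mathbf Q^t\preceq\mathbf Q^{t+1}$.

**Assumption 2 (no hard phase).** For all $p$ and all $t<R$, the matrix $Q_p^{t+1}$ is the unique minimizer of $F_p(\cdot\,;\mathbf Q^t_{-p})$.

This finite-dimensional condition says that iteration reaches the global minimum of each potential. Section 7 verifies it for two balanced clusters.

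Our algorithm is an orthogonalized form of approximate message passing. Its coefficients come from the following *one-sample run*.

Each view $p$ keeps a list of random variables $\phi_j$ that are orthonormal in $L^2$. Whenever it appends $\phi_j$, it receives the observation
$$\zeta_j=\bar a_j^\top u_p(Y)+\text{independent }N(0,1)\text{ noise},\qquad \bar a_j=\mathbb E[\phi_j\,u_p(Y)].$$
A view knows $s$, its own observations, and the other views' observations from earlier rounds. In one *step*, it computes the conditional mean of $u_p(Y)$ given this knowledge. It then extends its list by Gram–Schmidt until the list spans the $k$ coordinates of that mean. A round consists of $\ell$ steps per view. Each $\phi_j$ is a bounded Lipschitz function of the variables known when it was appended.

> **Algorithm 1: kernel filtering with $R$ rounds and depth $\ell$.**
>
> In each round, each view $p$ performs steps 1 and 2 for every $\phi_j$ that it appends in that round, and then step 3.
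>
> 1. Evaluate $\phi_j$ on every sample $i$, using $s_i$ and $z_{j',i}$ in place of $s$ and $\zeta_{j'}$. Orthonormalize the resulting vector against the view's earlier vectors to obtain $v_j\in\mathbb R^n$.
> 2. Set
> $$z_j=P_jK_pv_j+\sqrt n\sum_{j'\le j}(\bar a_{j'}^\top\bar a_j)\,v_{j'},\qquad P_j=I-\sum_{j'\le j}v_{j'}v_{j'}^\top,$$
> where the sums run over the view's own vectors.
> 3. Broadcast the new vectors $z_j$ with $O(\log n)$ bits per entry.
>
> After round $R$, classify each sample by the one-sample Bayes rule, smoothed as in (3).

If orthonormalization degenerates, any unit vector orthogonal to the earlier ones is used. The *record* consists of $s$ and all pairs $(v_j,K_pv_j)$ computed so far. Write $\mathcal H_t$ for the record after round $t$.

### 6.1 Convergence Analysis

Let $Q_p^{t,\ell}$ be the sum of $\bar a_j\bar a_j^\top$ over the list of view $p$ after round $t$. Put $a_j=U_p^\top v_j/\sqrt n$.

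**Lemma 5.**

(a) Given $y$ and the record at any stage, the kernels are independent. If $P$ is the current projection of view $p$, then $PK_pP$ has the law of $P(\theta_p+W)P$ with fresh noise $W$.

(b) For fixed $\ell$, we have $a_j\to\bar a_j$ in probability and $\|z_j-U_p\bar a_j-g_j\|=o_{\mathbb P}(\sqrt n)$. Here the $g_j\sim N(0,I_n)$ are independent of each other and of $(y,s)$.

(c) We have $\mathbf Q^{t,\ell}\preceq\mathbf Q^t$, and $\mathbf Q^{t,\ell}\to\mathbf Q^t$ as $\ell\to\infty$.

*Proof.* Each $v_j$ is determined by the earlier record. Revealing $K_pv_j$ thus reveals an orthogonal projection of a conditionally standard Gaussian vector and leaves its complement independent. This proves (a) by induction. It also shows that the new part of $K_pv_j$ can be written as
$$(P_j+v_jv_j^\top)K_pv_j=(P_j+v_jv_j^\top)(U_pa_j+g_j)+\omega_jv_j, \tag{13}$$
with fresh $g_j\sim N(0,I_n)$ and $\omega_j\sim N(0,1)$.

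Assume (b) for the earlier indices. Since $\phi_j$ is bounded and Lipschitz, the law of large numbers applies to its values on the samples. The empirical Gram matrix of the view's list tends to the identity, so orthonormalization has a vanishing effect and $a_j\to\bar a_j$. By (13),
$$P_jK_pv_j=U_pa_j+P_jg_j-\sqrt n\sum_{j'\le j}(a_{j'}^\top a_j)v_{j'}.$$
Since $\|g_j-P_jg_j\|=O_{\mathbb P}(1)$, (b) follows.

In the one-sample run, the observations of view $p$ are equivalent to a channel of strength $\sum_j\bar a_j\bar a_j^\top$. This matrix is also the second moment of the projection of $u_p(Y)$ onto the list. After a step, that projection is the conditional mean just computed. Each step of round $t+1$ therefore applies the map $\Psi_p(\cdot,\mathbf Q_{-p}^{t,\ell})$.

We prove (c) by induction on $t$. By monotonicity, the iterates stay below the fixed point $Q_p^{t+1}$. For any fixed $h\le\ell$, the last iterate dominates the $h$-th iterate from zero. Letting $\ell\to\infty$ and then $h\to\infty$ gives the claim. ∎

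Call a quantity $x_{n,\ell}$ *negligible* if $\limsup_{\ell}\limsup_n x_{n,\ell}/n\le0$. The next lemma replaces the record by independent Gaussian channels.

**Lemma 6.** Let $A$ be empty or consist of one view, and write $K_A$ for its kernel. Suppose that $I(y;X\mid K_A,\mathcal H_t)$ is negligible. Then there is a coupling with Gaussian channel outputs $Z=(Z_{p,i})_{p\notin A,\,i\le n}$ of strengths $Q_p^t$, whose noise is independent of $(y,s,K_A)$, such that
$$I(y;\mathcal H_t,X\mid K_A,s,Z)\quad\text{is negligible.}$$

*Proof.* Put $\delta=1/(\ell+1)$. Draw $y$, $s$, $K_A$, and channels $Z^+$ of strengths $Q_p^t/(1-\delta)$ for $p\notin A$. The observation $Z^+$ is equivalent to $Z$ together with independent channels of strength $O(\delta)$. So it adds at most $C\delta n$ nats to $(K_A,s,Z)$.

By Lemma 5(c), we can use $Z^+$ and independent noise to generate
$$\bar z_j=U_p\bar a_j+\sqrt{1-\delta}\,g_j'$$
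for all indices $j$ of views outside $A$, with independent standard Gaussians $g'_j$.

Formula (13) remains valid for these views after conditioning on $K_A$. Run the algorithm using (13), and supply $U_pa_j+g_j$ as $\bar z_j+d_j$, where
$$d_j=U_p(a_j-\bar a_j)+\sqrt\delta\,g_j''$$
with fresh $g_j''$. This produces the correct joint law of $(y,K_A,\mathcal H_t)$.

Given everything generated earlier, $d_j$ carries at most $\mathbb E\|U_p(a_j-\bar a_j)\|^2/(2\delta)$ nats. For fixed $\ell$ this is $o(n)$, by Lemma 5(b) and boundedness of $a_j$.

Finally, draw $X$ from its conditional law given $(y,K_A,\mathcal H_t)$. This adds at most $I(y;X\mid K_A,\mathcal H_t)$ nats. The chain rule completes the proof. ∎

### 6.2 Optimality Analysis

**Theorem 2.** Fix $R$ and suppose that Assumption 2 holds. Every $R$-round scheme with $o(n^2)$ bits satisfies
$$\limsup_{n\to\infty}\mathbb E\,\mathrm{ACC}\le\alpha(\mathbf Q^R).$$
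For fixed $\ell$, Algorithm 1 uses $O(n\log n)$ bits and $O(n^2)$ arithmetic operations. Its limiting accuracy tends to $\alpha(\mathbf Q^R)$ as $\ell\to\infty$.

*Proof.* By Lemma 5(b), the limiting accuracy of Algorithm 1 is at least $\alpha(\mathbf Q^{R,\ell})$. By Lemma 5(c), this tends to $\alpha(\mathbf Q^R)$.

For the upper bound, fix a deterministic scheme and let $T_t$ be its transcript after round $t$. For the analysis only, run Algorithm 1 on the same kernels. We show that $T_t$ adds negligible information to $\mathcal H_t$.

**Information sent by each view.** Given $s$, the event $\{T_t=\tau\}$ is a product $\bigcap_p\{K_p\in\mathcal A_p(\tau)\}$. Here $\mathcal A_p(\tau)$ is the set of kernels for which view $p$ would send its messages in $\tau$.

Let $\mathcal N_p^y$ be the Gaussian law of $K_p$ given $(y,\mathcal H_t)$, as in Lemma 5(a). Let $\mathcal N_p^0$ be the same law with the mean $P\theta_pP$ removed. It depends only on the record. Define
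$$J_p^t=\mathbb E\log\frac{\mathcal N_p^y(\mathcal A_p(T_t))}{\mathcal N_p^0(\mathcal A_p(T_t))}.$$
The product $\prod_p\mathcal N_p^0(\mathcal A_p(\tau))$ is a probability distribution on transcripts that does not depend on $y$. The same holds if one factor is replaced by $\mathbf 1\{K_p\in\mathcal A_p(\tau)\}$. Using these as reference distributions gives
$$I(y;T_t\mid\mathcal H_t)\le\sum_pJ_p^t,\qquad I(y;T_t\mid K_p,\mathcal H_t)\le\sum_{p'\ne p}J_{p'}^t. \tag{14}$$
We prove by induction that all $J_p^t$ are negligible. They vanish for $t=0$.

**The residual posterior mean is small.** Assume the claim for some $t<R$, and fix $p$. Take a pinning set $S$ with $\sqrt n\le L=o(n)$ and $b=o(nL)$. Define:

- $\mathcal O$, the record $\mathcal H_t$ together with view $p$'s part of the record in round $t+1$;
- $P$, the projection of view $p$ after that round, and $\tilde K=PK_pP$;
- $T$, consisting of $T_t$, the message of view $p$ in round $t+1$, and $y_S$.

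Then $G=(\mathcal O,\tilde K,T)$ is equivalent to $(K_p,\mathcal H_t,T_t,y_S)$, so (4) holds. Put $M=\mathbb E[U_p\mid G]$ and $V=U_p-M$.

By (14), Lemma 6 applies with $A=\{p\}$ and $X=(T_t,y_S)$. By Assumption 2, Lemma 4(d) then applies with $w=(s,Z)$ and $Q^*=Q_p^{t+1}$. A diagonal subsequence argument extends that part from $o(n)$ to negligible information. We conclude that
$$n\operatorname{tr}(\Sigma_p-Q_p^{t+1})-\mathbb E\|V\|^2\quad\text{is negligible.}$$

Lemma 5(b) gives $\mathbb E\|PU_p\|^2=n\operatorname{tr}(\Sigma_p-Q_p^{t+1,\ell})+o(n)$. For fixed $\ell$, the projection $I-P$ has bounded rank and is determined by $G$. Hence (4) gives $\mathbb E\|(I-P)V\|^2=o(n)$. By Lemma 5(c),
$$\mathbb E\|PM\|^2=\mathbb E\|PU_p\|^2-\mathbb E\|PV\|^2\quad\text{is negligible.} \tag{15}$$

**The residual information cannot be sent.** Put $\tilde\theta=P\theta_pP$, and define $\Xi$ as in Lemma 3. The nuclear norm of $\Xi-\tilde\theta$ is at most $C\|PM\|$. Replacing $\Xi$ by $\tilde\theta$ in Lemma 3 therefore costs at most $C(n\,\mathbb E\|PM\|^2)^{1/2}$, which is negligible by (15). Since $\mathbb E\langle\tilde K,\tilde\theta\rangle=\mathbb E|\tilde\theta|^2$, we find that
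$$\tfrac12\mathbb E|\tilde\theta|^2-I(y;\tilde K\mid\mathcal O,T)\quad\text{is negligible.} \tag{16}$$

The set $\mathcal A_p(T_{t+1})$ is determined by $(s,T)$, and the round-$(t+1)$ laws $\mathcal N_p^y,\mathcal N_p^0$ depend on the record only through $\mathcal O$. By the product structure, the law of $K_p$ given $(y,\mathcal O,T)$ is $\mathcal N_p^y$ conditioned on this set. Use $\mathcal N_p^0$ conditioned on the same set as a reference law. This gives
$$I(y;\tilde K\mid\mathcal O,T)\le\mathbb E\big[\langle\tilde K,\tilde\theta\rangle-\tfrac12|\tilde\theta|^2\big]-J_p^{t+1}=\tfrac12\mathbb E|\tilde\theta|^2-J_p^{t+1}.$$
By (16), $J_p^{t+1}$ is negligible, which completes the induction.

**Accuracy.** By (14) and Lemma 6 with $A=\emptyset$, the information $I(y;T_R\mid s,Z)$ is negligible, where $Z$ has strengths $\mathbf Q^R$. Apply Lemma 1 with $\xi=(s,Z)$, letting $\tilde{\mathbb P}$ draw $T_R$ from its conditional law given $\xi$. Then $\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=I(y;T_R\mid s,Z)$. The scheme does not depend on $\ell$, so letting $\ell\to\infty$ proves the bound. ∎

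## 7 Two Balanced Clusters

Let $y_i$ be uniform on $\{\pm1\}$ and let $K_p=\sqrt{\lambda_p/n}\,yy^\top+W_p$, with $\lambda_p>0$. Write $\Lambda=\sum_p\lambda_p$, and let $\Phi$ be the standard normal distribution function. The function
$$\psi(\gamma)=\mathbb E\tanh(\gamma+\sqrt\gamma\,g),\qquad g\sim N(0,1),$$
equals one minus the minimum mean squared error of a uniform sign at signal-to-noise ratio $\gamma$. It is strictly increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande, Abbe, and Montanari 2017).

Set $\gamma_p^0=0$, and let $\gamma_p^{t+1}$ be the largest root of
$$\gamma=\lambda_p\,\psi\Big(\gamma+\sum_{p'\ne p}\gamma_{p'}^t\Big). \tag{17}$$
Let $\gamma^*$ be the largest root of $\gamma=\Lambda\psi(\gamma)$.

**Corollary 1.** Among $R$-round schemes with $o(n^2)$ bits and a vanishing fraction of labelled samples, the optimal limiting accuracy is
$$\Phi\Big(\sqrt{\gamma_1^R+\dots+\gamma_m^R}\Big).$$
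With all kernels pooled it is $\Phi(\sqrt{\gamma^*})$. For $m\ge2$ and $\Lambda>1$:

1. Every fixed $R$ is strictly worse than kernel fusion.
2. If all $\lambda_p\le1$, every fixed $R$ has accuracy $1/2$.
3. If some $\lambda_p>1$, the gap vanishes as $R\to\infty$.

*Proof.* Write $Q=\sqrt{\lambda_p}\,q$, and let $c$ be the total signal-to-noise ratio supplied by the other views. The derivative of the potential in $q$ is
$$\tfrac{\lambda_p}2\big(q-\varepsilon-(1-\varepsilon)\psi(\lambda_pq+c)\big).$$
By concavity, its largest zero is the unique minimizer. For $\varepsilon>0$ this is the only zero, so Assumption 2 holds. As $\varepsilon\downarrow0$, the resulting roots decrease to those of (17).

Theorem 2 gives the upper bound, because a fraction $\varepsilon$ of labels can simulate any vanishing fraction. Taking $\varepsilon\to0$ and $\ell\to\infty$ slowly gives attainment. For pooled kernels, $\sum_p\sqrt{\lambda_p/\Lambda}\,K_p$ is a sufficient statistic and is a single view of strength $\Lambda$. Theorem 1 with $m=1$ gives its accuracy.

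Strict monotonicity in (17) gives $\gamma_p^t<\lambda_p\psi(\gamma^*)$ by induction, which proves the first claim. If all $\lambda_p\le1$, the recursion stays at zero. Otherwise $\sum_p\gamma_p^t$ increases to a positive root of $\gamma=\Lambda\psi(\gamma)$, which must be $\gamma^*$. ∎

**Remark 4.** Linear estimation gives $\psi(\gamma)\ge\gamma/(1+\gamma)$, and hence $\gamma^*\ge\Lambda-1$. Four views with $\lambda_p=1$ therefore have pooled accuracy at least $\Phi(\sqrt3)>0.95$, while late fusion has accuracy $1/2$.

## 8 Conclusion

We determined the optimal accuracy of late fusion for Gaussian block kernels over all subquadratic summaries. Soft partitions already contain everything that such summaries can usefully transmit. Further gains require interaction, and in the absence of hard phases kernel filtering extracts the full value of every round.

The rules that attain these limits use the model parameters and some labelled samples, and the posteriors in Theorem 1 may be expensive to compute. Two problems remain open: the exact limit for $R\ge2$ when a hard phase is present, and the trade-off when the budget is a constant multiple of $n^2$.
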